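# Necessary and Sufficient Conditions on Noise Sequences for Stochastic Approximation on Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which individual noise sequences are tolerated by stochastic approximation on nonconvex problems. The objective is any function with Lipschitz gradient on a Hilbert space of dimension at least two. The search directions are comparable in length to the gradient and make a uniformly acute angle with it. No boundedness, uniqueness, or Sard-type assumption is made. We show that every run either drives the objective to $-\infty$, or has convergent values and vanishing gradients, if and only if the noise satisfies Kushner and Clark's condition and its weighted partial sums have square-summable mean oscillations. We also construct a single coercive problem, with finitely many additional noise-free coordinates and a Lipschitz mean field, on which the gradients vanish for exactly these sequences. For nondegenerate i.i.d. noise with mean zero and finite variance, the condition reduces to square summability of the step sizes. For exact gradient directions the condition is sufficient but not necessary. It becomes necessary once any positive relative error and the additional coordinates are admitted.

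**Keywords:** stochastic approximation, nonconvex optimization, necessary and sufficient conditions, noise sequences, limit sets

**AMS Classification:** Primary 62L20; Secondary 90C26, 37B20

## 1 Introduction

The convergence theory of the Robbins–Monro algorithm [13] has long sought the weakest possible assumption on the noise. When a bounded mean field points uniformly toward a unique zero, the answer is known. Building on Kulkarni and Horn [6], Wang, Chong, and Kulkarni [16] showed that the condition of Kushner and Clark [7] is necessary and sufficient, and that convergence on one suitable problem implies convergence on all of them.

Most present applications minimize a function with many critical points, and here there are two separate theories. The ODE method uses only Kushner and Clark's condition, but it requires bounded iterates and a Sard-type hypothesis on the critical values [2]. The martingale method, as in Polyak and Tsypkin [11] and Bertsekas and Tsitsiklis [3], needs neither. It assumes instead a probabilistic model for the noise and square-summable step sizes. We ask which property of the noise sequence itself makes the second kind of theorem true.

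Consider the algorithm

$$x_{n+1}=x_n-a_nd_n+a_ne_n \tag{1}$$

on a real Hilbert space $\mathcal H$, where $e_n$ is the noise and

$$0<a_n\le 1,\qquad a_n\to0,\qquad \sum_n a_n=\infty. \tag{2}$$

The directions $d_n$ are tied to a real-valued objective $F$ by two assumptions.

**(A1)** $F$ is differentiable, and $\nabla F$ is Lipschitz with some constant $L>0$.

**(A2)** There are $c,C>0$ such that, for all large $n$,
$$\langle\nabla F(x_n),d_n\rangle\ge c\|\nabla F(x_n)\|^2,\qquad \|d_n\|\le C\|\nabla F(x_n)\|.$$

These cover gradient steps, uniformly preconditioned steps, and gradients with a relative error $\eta<1$. We say that a run *settles* if either $F(x_n)\to-\infty$, or $F(x_n)$ converges to a finite limit and $\nabla F(x_n)\to0$. This is the conclusion of [3], where an additive constant is also allowed in the bound on $\|d_n\|$.

Our main result (Theorem 1) gives three equivalent conditions on $\{e_n\}$. When $\dim\mathcal H\ge2$, each is necessary and sufficient for all runs satisfying (A1–A2) to settle. For any $\mathcal H$, they are also equivalent to the settling of one fixed coercive problem on $\mathcal H\times\mathbb R^{42}$. Under a mild restriction on the step sizes, Theorem 2 shows that the same conditions govern a refinement of the ODE method for arbitrary Lipschitz mean fields.

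The closest earlier work on sufficiency is the time-window analysis of Tadić [15] and of Qiu, Ma, and Milzarek [12]. The proof in [12] works on the event that the *maximal* noise sums over successive windows are square summable. That condition is not necessary. Our sufficiency proof refines their method so that a mean replaces the maximum. The main contribution is the converse, which applies to every individual sequence that violates the refined condition.

Summability conditions on the step sizes are shown to be sharp in [5] and [10] by means of specially chosen noise distributions. On the other hand, for stable problems with a unique zero, noise with enough moments does not require $\sum a_n^2<\infty$ [8], [10]. On our fixed problem, *every* nondegenerate i.i.d. noise requires it.

Throughout, $K$ denotes a finite constant that does not depend on the running indices and may change from line to line.

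## 2 Conditions on the Noise Sequence

We first introduce a measure of the size of a sequence. We then state the three conditions and prove that they are equivalent.

### 2.1 Sequences of finite energy

Let $t_n=\sum_{i<n}a_i$. For $k\ge0$, define the window $I_k=\{n:k\le t_n<k+1\}$, its first index $n_k$, and its length $\tau_k=\sum_{n\in I_k}a_n$. By (2), $0<\tau_k<2$ and $\tau_k\to1$. The *energy* of a sequence $v=\{v_n\}$ is

$$\mathcal E(v)=\sum_{k\ge0}\Big(\sum_{n\in I_k}a_n\|v_n\|\Big)^2 .$$

This is the square of a Wiener amalgam norm, and $\mathcal E(v)\le2\sum a_n\|v_n\|^2$. Finiteness of the energy is unaffected if we use the windows $\{n:kT\le t_n<(k+1)T\}$ for another $T>0$, because a window of either family meets boundedly many of the other. We write $v\in\mathcal W$ if $v_n\to0$ and $\mathcal E(v)<\infty$.

**Lemma 1** *Let $0<\lambda\le1$, $w_n\ge0$, $\rho_1\ge0$, and $\rho_{n+1}=(1-\lambda a_n)\rho_n+a_nw_n$. Then $\sum a_n\rho_n^2<\infty$ if and only if $\mathcal E(w)<\infty$. If $\mathcal E(w)<\infty$ or $w_n\to0$, then $\rho_n\to0$.*

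*Proof:* Let $m_k=\sum_{n\in I_k}a_nw_n$. Solving the recursion gives, for $n\in I_k$,

$$\rho_n\le K\Big(e^{-\lambda k}+\sum_{j\le k}e^{-\lambda(k-j)}m_j\Big).$$

The right side tends to zero if $m_k\to0$. By Young's inequality it is square summable in $k$ if $\{m_k\}$ is. Conversely, $1-\lambda a_n\ge e^{-2a_n}$ for large $n$. Hence $\rho_n\ge e^{-4}m_k$ for $n\in I_{k+1}$ and large $k$. Since $\tau_{k+1}\to1$, the remaining implication follows. ∎

### 2.2 The mean oscillation condition

Let $S_n=\sum_{i<n}a_ie_i$. Kushner and Clark's condition, or the *KC condition*, requires that for each $T>0$,

$$\max\{\|S_p-S_n\|:0\le t_p-t_n\le T\}\to0\qquad(n\to\infty).$$

Put $J_k=I_k\cup I_{k+1}$ and

$$\omega_k=\sum_{n,p\in J_k}a_na_p\|S_p-S_n\|.$$

**Definition 1** The sequence $\{e_n\}$ satisfies the *mean oscillation condition* if it satisfies the KC condition and $\sum_k\omega_k^2<\infty$.

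This is strictly stronger than the KC condition. For example, if $b$ is a unit vector and $e_n=(k+1)^{-1/2}b$ on $I_k$, then the KC condition holds and $\omega_k$ has order $k^{-1/2}$.

### 2.3 The finite energy decomposition

The next condition adapts the decomposition condition studied in [16].

**Definition 2** The sequence $\{e_n\}$ has a *finite energy decomposition* if there are $g,h\in\mathcal W$ with

$$a_ne_n=a_ng_n+h_{n+1}-h_n\quad\text{for all }n. \tag{3}$$

Such sequences form a linear space, and changing finitely many terms does not affect membership.

**Proposition 1** *The mean oscillation condition holds if and only if there is a finite energy decomposition.*

*Proof:* If (3) holds with $g,h\in\mathcal W$, then for $n\le p$,

$$\|S_p-S_n\|\le\|h_p\|+\|h_n\|+\sum_{n\le i<p}a_i\|g_i\|.$$

This gives the KC condition, and also $\omega_k\le K\sum_{n\in J_k}a_n(\|g_n\|+\|h_n\|)$.

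For the converse, let $\bar S_k=\tau_k^{-1}\sum_{n\in I_k}a_nS_n$. For large $k$,

$$\|\bar S_{k+1}-\bar S_k\|\le2\omega_k,\qquad \sum_{n\in I_k}a_n\|S_n-\bar S_k\|\le2\omega_k. \tag{4}$$

Set $g_n=(\bar S_{k+1}-\bar S_k)/\tau_k$ for $n\in I_k$, and $h_n=S_n-\bar S_0-\sum_{i<n}a_ig_i$. Then (3) holds. For $n\in I_k$, the point $S_n-h_n$ lies on the segment from $\bar S_k$ to $\bar S_{k+1}$, so

$$\|h_n\|\le\|S_n-\bar S_k\|+\|\bar S_{k+1}-\bar S_k\|.$$

Both $g$ and $h$ have finite energy by (4), and both tend to zero by the KC condition. ∎

The means in Definition 1 cannot be replaced by maxima. Choose indices $\nu_j$ in widely separated windows with $a_{\nu_j}\le2^{-j}$. Let $g=0$, let $h_{\nu_j}=j^{-1/2}b$, and let $h_n=0$ otherwise. The noise defined by (3) has a finite energy decomposition, but the maximal oscillations of $S$ on the sets $J_k$ are not square summable.

### 2.4 The response condition

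Following an idea of Ljung [9], consider the response of the simplest algorithm to the noise:

$$u_1=0,\qquad u_{n+1}=(1-a_n)u_n+a_ne_n. \tag{5}$$

**Definition 3** The sequence $\{e_n\}$ satisfies the *response condition* if $u\in\mathcal W$.

**Proposition 2** *The response condition holds if and only if there is a finite energy decomposition.*

*Proof:* If $u\in\mathcal W$, take $g=h=u$. Conversely, given (3), the sequence $v=u-h$ satisfies $v_{n+1}=(1-a_n)v_n+a_n(g_n-h_n)$. Lemma 1 with $w_n=\|g_n\|+\|h_n\|$ gives $v\in\mathcal W$. ∎

### 2.5 The independent case

**Proposition 3** *Let $\mathcal H$ be separable, and let $\{e_n\}$ be i.i.d. and not almost surely constant. If $\sum a_n^2=\infty$, then the three conditions fail almost surely. If $\sum a_n^2<\infty$, $Ee_1=0$, and $E\|e_1\|^2<\infty$, then they hold almost surely.*

*Proof:* In the second case $S_n$ converges almost surely, and $E\omega_k^2\le K\sum_{n\in J_k}a_n^2$. This gives the mean oscillation condition.

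For the first assertion, by the zero-one law it suffices to assume that the conditions hold almost surely and deduce $\sum a_n^2<\infty$. Subtracting an independent copy, we may assume that the noise is symmetric. We may then replace $e_n$ by $\varepsilon_ne_n$, with independent random signs $\varepsilon_n$. We have

$$\bar S_{k+1}-\bar S_k=\sum_{n\in J_k}\pi_{k,n}a_n\varepsilon_ne_n,$$

where the weights are deterministic and $\pi_{k-1,n}+\pi_{k,n}=1$ for $n\in I_k$, $k\ge1$.

Let $Y_l=\sum_{k\le l}\|\bar S_{k+1}-\bar S_k\|^2$, and take expectations over the signs only. Then

$$EY_l\ge\frac12\sum_{n\in I_1\cup\dots\cup I_l}a_n^2\|e_n\|^2.$$

Since $Y_l$ is the squared norm of a Rademacher sum in a Hilbert space, $EY_l^2\le3(EY_l)^2$. The Paley–Zygmund inequality gives $P(Y_l\ge EY_l/2)\ge1/12$.

By (4), $\sup_lY_l<\infty$ almost surely. Hence $\sum a_n^2\|e_n\|^2<\infty$ almost surely. The three-series theorem, applied to $a_n^2\min(\|e_n\|^2,1)$, now yields $\sum a_n^2<\infty$. ∎

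## 3 Problems That Detect Infinite Energy

We give two constructions. In each, the size of the response (5) pushes another coordinate up a very gentle slope, and the height gained is comparable to the energy.

### 3.1 A problem on the original space

**Proposition 4** *Suppose $\dim\mathcal H\ge2$, $u_n\to0$, and $\mathcal E(u)=\infty$. Then there is a run of (1) on $\mathcal H$ that satisfies (A1–A2) and has $\limsup F(x_n)=+\infty$.*

*Proof:* Let $m_k=\sum_{n\in I_k}a_n\|u_n\|$, so that $m_k\to0$ and $\sum m_k^2=\infty$. For a unit vector $b$, write $u_n=y_n+v_nb$ with $y_n\perp b$, and let $\mu_k=\sum_{n\in I_k}a_n\|y_n\|$. The values of $\mu_k$ for two orthogonal choices of $b$ sum to at least $m_k$. We can therefore fix $b$ so that

$$\sum_{k\le l}\mu_k^2\ge\frac14\sum_{k\le l}m_k^2\quad\text{for infinitely many }l. \tag{6}$$

*The objective.* Let $\delta=1/100$ and $\beta_k=100\sum_{j\ge0}(1+\delta)^{-|k-j|}m_j$. This sequence is positive and bounded, and it satisfies

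$$\beta_k\ge100m_k,\qquad|\beta_{k+1}-\beta_k|\le\delta\beta_k,\qquad\sum_{k\le l}\beta_k^2\le K\Big(1+\sum_{k\le l}m_k^2\Big). \tag{7}$$

For the last bound, use Young's inequality for the terms $j\le l$ and boundedness of $m_j$ for the terms $j>l$.

Given $A\ge1$, put $\ell_k=\beta_k+A\mu_k$, $p_0=0$, and $p_{k+1}=p_k+\ell_k$. Then $p_k\to\infty$. Define $\Phi:\mathbb R\to\mathbb R$ by $\Phi(0)=0$, $\Phi'(z)=-\beta_0$ for $z\le0$, and

$$\Phi'(z)=-\beta_k-(\beta_{k+1}-\beta_k)\frac{z-p_k}{\ell_k}+\delta\min(z-p_k,\;p_{k+1}-z)$$

on $[p_k,p_{k+1}]$. The function $\Phi'$ is bounded and has Lipschitz constant at most $1/50$. Moreover,

$$\Phi(p_{k+1})-\Phi(p_k)\ge\frac{\delta\ell_k^2}4-2\beta_k\ell_k\ge\frac{\delta A^2}8\mu_k^2-\frac8\delta\beta_k^2.$$

By (6) and (7), we can fix $A$ so large that $\limsup\Phi(p_k)=+\infty$. For $y\perp b$, set $F(y+zb)=A^2\|y\|^2+\Phi(z)$. Then (A1) holds.

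*The directions.* For $n\in I_k$, at the point $y+zb$, use the direction

$$d=y+\kappa_k\big(\Phi'(z)-A\|y\|\big)b,\qquad\kappa_k\in[1/2,2].$$

Then $\langle\nabla F,d\rangle\ge A^2\|y\|^2+\Phi'(z)^2/4\ge\|\nabla F\|^2/(4A^2)$ and $\|d\|\le4\|\nabla F\|$. Thus (A2) holds for any choice of the $\kappa_k$.

If $x_1$ is a multiple of $b$, then $x_n=y_n+z_nb$ with $y_n$ as above. The variable $\zeta_n=z_n-v_n$ obeys

$$\zeta_{n+1}=\zeta_n+a_n\kappa_k\big(A\|y_n\|-\Phi'(\zeta_n+v_n)\big)+a_nv_n.$$

*Choice of $\kappa_k$.* Take $k_0$ with $0.9\le\tau_k\le1.1$ for $k\ge k_0$, and set $\kappa_k=1$ for $k<k_0$. Each map $\zeta_n\mapsto\zeta_{n+1}$ is a bounded continuous perturbation of the identity, and hence is onto. So we may choose $z_1$ to make $\zeta_{n_{k_0}}=p_{k_0}$.

Suppose $\zeta_{n_k}=p_k$ with $k\ge k_0$. Let $D$ be the maximum of $|\zeta_n-p_k|$ over $n_k\le n\le n_{k+1}$. For these $n$,

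$$\zeta_n-p_k=\kappa_k\sum_{i=n_k}^{n-1}a_i(A\|y_i\|+\beta_k)+R_n,\qquad|R_n|\le\frac{2(\tau_kD+m_k)}{50}+m_k.$$

Since $m_k\le\ell_k/100$, we get $D\le3\ell_k$, and then $|R_n|\le0.15\ell_k$. Therefore $\zeta_{n_{k+1}}-p_k$ is at most $0.7\ell_k$ when $\kappa_k=1/2$, and at least $1.65\ell_k$ when $\kappa_k=2$. By continuity, some $\kappa_k$ gives $\zeta_{n_{k+1}}=p_{k+1}$.

By induction, $F(x_{n_k})\ge\Phi(p_k+v_{n_k})=\Phi(p_k)+o(1)$, which proves the result. ∎

### 3.2 A single coercive problem

The preceding objective depends on the noise, and its run is unbounded. To remove both features we use a closed curve of critical points on which the objective is not constant, as in Whitney's example [17]. The curve is a lacunary series of the kind used by Assouad [1]. The additional ingredient is a Lipschitz vector field that moves along this curve at a prescribed scale, even when the scale increases abruptly.

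Let $N=20$, let $b_0,\dots,b_{N-1}$ be the standard basis of $\mathbb C^N=\mathbb R^{40}$, and define

$$\gamma(s)=\sum_{j\ge0}2^{-j}e^{\mathrm i4^js}\,b_{j\bmod N}.$$

Then $\|\gamma(s)\|\le2$. Splitting the sum according to whether $4^j|s-t|\le1$ gives

$$\|\gamma(s)-\gamma(t)\|\le6|s-t|^{1/2}. \tag{8}$$

Write $|s|_*=\operatorname{dist}(s,2\pi\mathbb Z)$ and $r_0=1/100$. We say that $(\xi,r)\in\mathbb C^N\times[0,r_0]$ *represents* $s\in\mathbb R$ if there is a real random variable $\sigma$ with

$$\xi=E\gamma(\sigma),\qquad E\sigma=s,\qquad\operatorname{Var}\sigma\le9r^4.$$

Random variables serve here only to describe convex combinations. By (8), such a pair satisfies

$$\|\xi-\gamma(s)\|\le11r. \tag{9}$$

**Lemma 2** *Suppose $(\xi,r)$ represents $s$, $(\xi',r)$ represents $s'$, and $\Delta=|s-s'|_*\ge r^2/16$. Then $\|\xi-\xi'\|\ge c_0\Delta^{1/2}$, where $c_0=1/1200$.*

*Proof:* We may assume $|s-s'|=\Delta\in(0,\pi]$. Let $\sigma,\sigma'$ be the two random variables, and put

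$$\lambda_l=4^l\Delta,\qquad D_l=2^{-l}\big|Ee^{\mathrm i4^l\sigma}-Ee^{\mathrm i4^l\sigma'}\big|.$$

Taylor expansion about the means gives

$$\big|\,2^lD_l-|e^{\mathrm i\lambda_l}-1|\,\big|\le9\cdot16^lr^4\le2304\lambda_l^2. \tag{10}$$

Let $\beta=10^{-4}$. If $\Delta\le\beta$, choose $j\ge0$ with $\lambda_j\in(\beta/4,\beta]$. Otherwise take $j=0$, and note that $9r_0^4\le\beta/4$. In both cases $\beta/4<\lambda_j\le\pi$, and the left side of (10) is at most $\lambda_l/4$ for every $l\le j$. With $M=2^{-j}\lambda_j$, it follows that

$$D_j\ge\frac M3,\qquad D_l\le\frac54M2^{l-j}\quad(l<j),\qquad D_l\le2^{1-l}\le\frac8\beta M2^{j-l}\quad(l>j).$$

The terms with $l\ne j$ and $l\equiv j\pmod N$ sum to at most $M(5/4+8/\beta)/(2^N-1)\le M/6$. Hence one coordinate of $\xi-\xi'$ has modulus at least $M/6=(\lambda_j\Delta)^{1/2}/6\ge c_0\Delta^{1/2}$. ∎

**Lemma 3** *There is a Lipschitz map $V:\mathbb C^N\times\mathbb R\to\mathbb C^N$ with the following property. If $(\xi,r)$ represents $s$, then $\|V(\xi,r)\|\le20r$, and*

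$$\xi+V(\xi,r)=E\gamma(\hat\sigma)$$

*for some random variable $\hat\sigma$ with $r^2/2\le\hat\sigma-s\le3r^2/2$.*

*Proof:* Let $Z_t$ be the set of pairs $(\xi,r)$ that represent $t-r^2$, and let $Z=\bigcup_tZ_t$. The sets $Z_t$ are nonempty and $2\pi$-periodic in $t$. Translating the random variables and using (8) gives

$$|\operatorname{dist}(P,Z_t)-\operatorname{dist}(P,Z_{t'})|\le6|t-t'|^{1/2}. \tag{11}$$

Let $\epsilon=c_0/4$. Suppose that $P=(\xi,r)$ represents $s$, with $r>0$, and let $J=[s+r^2/2,\;s+3r^2/2]$. We claim that

$$\operatorname{dist}(P,Z_t)<2\epsilon r\quad\Longrightarrow\quad t\in J+2\pi\mathbb Z. \tag{12}$$

Indeed, take $(\xi',r')\in Z_t$ at distance less than $2\epsilon r$ from $P$. Lemma 2, applied with the scale $\max(r,r')\le2r$, shows that $|t-r'^2-s|_*<r^2/4$. Also $|r'^2-r^2|\le r^2/4$. This proves (12).

Define

$$w_P(t)=\big(\epsilon r-\operatorname{dist}(P,Z_t)\big)_+,\qquad V(P)=\frac{\int_0^{2\pi}\gamma(t)w_P(t)\,dt}{\int_0^{2\pi}w_P(t)\,dt}-\xi.$$

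Since $P\in Z_{s+r^2}$, (11) shows that the denominator is at least $c_1r^3$, where $c_1>0$ is absolute. By (12), the normalized weight is the density of a random variable $\hat\sigma$ on $J$. By (8) and (9), $\|\gamma(t)-\xi\|\le20r$ on $J$. For $P\in Z$ with $r=0$, set $V(P)=0$. The stated properties now hold on $Z$.

To see that $V$ is Lipschitz on $Z$, take $P,P'\in Z$ with $r\ge r'$. If $\|P-P'\|\ge\epsilon r$, then $\|V(P)-V(P')\|\le40\|P-P'\|/\epsilon$. Otherwise $r'>0$, and (12) shows that both weights are supported in $J+2\pi\mathbb Z$. They differ pointwise by at most $2\|P-P'\|$, so the normalized weights differ in $L^1(J)$ by at most $4\|P-P'\|/(c_1r)$. Integrating their difference against $\gamma-\xi$ gives

$$\|V(P)-V(P')\|\le(1+80/c_1)\|P-P'\|.$$

Finally, extend each real coordinate of $V$ from $Z$ to a Lipschitz function on the whole space. ∎

**Proposition 5** *Let $0<\eta<1$ and $\mathcal X=\mathcal H\times\mathbb R^{42}$. There are a coercive function $F^*$ on $\mathcal X$, bounded below and satisfying (A1), a Lipschitz map $f^*:\mathcal X\to\mathcal X$, and a point $x_1$, all independent of the step sizes and the noise, such that*

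$$\|f^*(x)-\nabla F^*(x)\|\le\eta\|\nabla F^*(x)\|\quad\text{for all }x, \tag{13}$$

*and the run*

$$x_{n+1}=x_n-a_nf^*(x_n)+a_n(e_n,0) \tag{14}$$

*has the following properties. Its $\mathcal H$-component, and that of $\nabla F^*(x_n)$, equal $u_n$. If $u_n\to0$ and $\mathcal E(u)=\infty$, then the run is relatively compact, $\nabla F^*(x_n)$ does not tend to zero, and $F^*(x_n)$ does not converge.*

*Proof:* We use the following case of Whitney's extension theorem [14, Ch. VI]. Let $\Gamma\subset\mathbb R^d$ be compact, and suppose $|\varphi(\xi)-\varphi(\xi')|\le K\|\xi-\xi'\|^2$ on $\Gamma$. Then $\varphi$ has a compactly supported extension whose gradient is Lipschitz and vanishes on $\Gamma$.

By Lemma 2 with $r=0$, this applies to $\Gamma=\gamma(\mathbb R)$ and $\varphi(\gamma(s))=\cos s$. Fix such an extension.

*The problem.* Let $Q=1+\sup|\varphi|$. Let $\chi$ be smooth and compactly supported, with $\chi(q)=q$ for $|q|\le Q+1$. Let $U$ be a double-well function with

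$$U'(q)=-q\quad(|q|\le1/2),\qquad U'(q)=q-\operatorname{sign}q\quad(|q|\ge1/2).$$

For $x=(y,\rho,\xi,q)\in\mathcal H\times\mathbb R\times\mathbb C^N\times\mathbb R$, define

$$F^*(x)=\frac{\|y\|^2}2+\frac{\rho^2}{16}+(\|\xi\|-2)_+^2+U(q)+\chi(q)\varphi(\xi).$$

This function is coercive, is bounded below, and satisfies (A1). For a small $\theta>0$, put $r(\rho)=\min(\theta\rho,r_0)$ and

$$f_0(x)=\Big(y,\ \ \frac\rho8-\theta\|y\|,\ \ -V(\xi,r(\rho)),\ \ \partial_qF^*(x)\Big).$$

Let $\Pi_R$ be the projection onto the closed ball of radius $R$ about the origin, and set

$$f^*=\nabla F^*+\Pi_{\eta\|\nabla F^*\|}(f_0-\nabla F^*).$$

Then (13) holds. The map $f^*$ is Lipschitz because $(v,R)\mapsto\Pi_Rv$ is. Take $x_1=(0,0,\gamma(0),0)$.

*Description of the run.* We first run (14) with $f_0$ in place of $f^*$. Then $y_n=u_n$ and

$$\rho_{n+1}=(1-a_n/8)\rho_n+\theta a_n\|u_n\|.$$

In particular, $r_n=r(\rho_n)$ satisfies $r_{n+1}\ge(1-a_n/8)r_n\ge0$.

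We show by induction that $(\xi_n,r_n)$ represents a number $s_n$, where $s_1=0$ and

$$\tfrac12a_nr_n^2\le s_{n+1}-s_n\le\tfrac32a_nr_n^2. \tag{15}$$

Let $\sigma_n$ be the random variable at step $n$, and let $\hat\sigma_n$ be given by Lemma 3. Give $\sigma_{n+1}$ the mixture of their laws with weights $1-a_n$ and $a_n$. Then $\xi_{n+1}=E\gamma(\sigma_{n+1})$, and $s_{n+1}=E\sigma_{n+1}$ satisfies (15). Moreover,

$$\operatorname{Var}\sigma_{n+1}\le E(\sigma_{n+1}-s_n)^2\le\big(9(1-a_n)+4a_n\big)r_n^4\le9(1-a_n/8)^4r_n^4\le9r_{n+1}^4.$$

This completes the induction, and shows also that $\|\xi_n\|\le2$.

Since $|q-U'(q)|\le1$, a second induction gives $|q_n|\le Q$ and $|q_{n+1}-q_n|\le2Qa_n$. By (9), $\|\nabla\varphi(\xi_n)\|\le Kr_n$. Therefore

$$\|f_0(x_n)-\nabla F^*(x_n)\|\le K\theta(\|y_n\|+\rho_n)\le9K\theta\|\nabla F^*(x_n)\|,$$

with $K$ independent of $\theta$, the step sizes, and the noise. Fix $\theta$ so that $9K\theta\le\eta$. Then $f^*=f_0$ along this run, so it is the run (14).

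*Failure of convergence.* Suppose $u_n\to0$ and $\mathcal E(u)=\infty$. By Lemma 1, $\rho_n\to0$ and $\sum a_nr_n^2=\infty$. The run is thus relatively compact. By (15), $s_n$ increases to infinity with increments tending to zero. By (9),

$$\partial_qF^*(x_n)=U'(q_n)+\cos s_n+o(1).$$

Assume that this quantity tends to zero, and consider the indices with $s_n\in[2\pi j,\,2\pi j+\pi]$ for large $j$. On these indices $U'(q_n)$ increases from $-1$ to $1$, up to an error $o(1)$. Hence $q_n$ travels from near $-2$ to near $2$ in steps tending to zero. It must pass near $-1/2$, where $U'=1/2$, and afterwards near $1/2$, where $U'=-1/2$. This is a contradiction.

Thus $|\partial_qF^*(x_n)|\ge\epsilon_0$ infinitely often, for some $\epsilon_0>0$. Take such an $n$ large, and let $T=\epsilon_0/(8Q)$. During the following time interval of length $T$, the value $\varphi(\xi)$ changes by $o(1)$ and $q$ changes by at most $\epsilon_0/4$. So $\partial_qF^*$ keeps its sign and has modulus at least $\epsilon_0/2$. Since $y$ and $\rho$ tend to zero, $F^*$ falls by at least $\epsilon_0^2T/4-o(1)$ on this interval. Hence $F^*(x_n)$ does not converge. ∎

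## 4 Equivalence and Convergence Theorems

We can now prove the main result.

**Theorem 1** *Let $\{a_n\}$ satisfy (2), let $\{e_n\}$ be any sequence in $\mathcal H$, and fix $0<\eta<1$. The following are equivalent:*

1. *For every $m\ge0$, every run of (1) on $\mathcal H\times\mathbb R^m$ with noise $(e_n,0)$ that satisfies (A1–A2) settles.*
2. *The single run (14) satisfies $f^*(x_n)\to0$.*
3. *$\{e_n\}$ satisfies the mean oscillation condition.*
4. *$\{e_n\}$ has a finite energy decomposition.*
5. *$\{e_n\}$ satisfies the response condition.*

*If $\dim\mathcal H\ge2$, they are also equivalent to:*

6. *Every run of (1) on $\mathcal H$ that satisfies (A1–A2) settles.*

*Proof:* Propositions 1 and 2 give $(3\Leftrightarrow4\Leftrightarrow5)$, and $(1\Rightarrow6)$ is the case $m=0$.

$(\mathbf{1\Rightarrow2})$: By (13), the run (14) satisfies (A2), and $\|f^*\|$ is comparable to $\|\nabla F^*\|$. Since $F^*$ is bounded below, settling implies $f^*(x_n)\to0$.

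$(\mathbf{2\Rightarrow5})$: By (13), $\nabla F^*(x_n)\to0$. Proposition 5 gives first $u_n\to0$, and then $\mathcal E(u)<\infty$.

$(\mathbf{6\Rightarrow5})$: The recursion (5) is a run for $F(x)=\|x\|^2/2$, so $u_n\to0$. Proposition 4 then gives $\mathcal E(u)<\infty$.

$(\mathbf{4\Rightarrow1})$: Take $g,h$ as in (3), regarded as sequences in $\mathcal H\times\mathbb R^m$. Put

$$z_n=x_n-h_n,\qquad G_n=\|\nabla F(z_n)\|,\qquad w_n=\|g_n\|+\|h_n\|.$$

All indices below are sufficiently large. We have $z_{n+1}=z_n-a_nd_n+a_ng_n$ and $\|\nabla F(x_n)-\nabla F(z_n)\|\le Lw_n$. Hence, for a constant $K_1$,

$$\|z_{n+1}-z_n\|\le K_1a_n(G_n+w_n). \tag{16}$$

Since $\sum a_nw_n^2$ may be infinite, we need a descent estimate with no term of order $a_nw_n^2$. We claim that

$$\langle\nabla F(z_n),d_n\rangle\ge\frac c8G_n^2-KG_nw_n. \tag{17}$$

Suppose first that $Lw_n\le\min(1/2,\,c/(4C))\,G_n$. Then $\|\nabla F(x_n)\|\ge G_n/2$, and by (A2) the left side of (17) is at least

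$$c\|\nabla F(x_n)\|^2-CLw_n\|\nabla F(x_n)\|\ge\frac c2\|\nabla F(x_n)\|^2\ge\frac c8G_n^2.$$

In the remaining case $G_n\le Kw_n$, so both $G_n^2$ and $G_n\|d_n\|$ are at most $KG_nw_n$. This proves (17).

From (A1), (16), (17), and $a_n\to0$, we obtain

$$F(z_{n+1})-F(z_n)\le-\frac c{16}a_nG_n^2+Ka_nG_nw_n+Ka_n^2w_n^2. \tag{18}$$

For the rest of the proof, let $I_k$ and $n_k$ refer to windows of width $T=1/(4LK_1)$. Their lengths eventually lie in $[T/2,2T]$. Define

$$M_k=\max_{n_k\le n\le n_{k+1}}G_n,\qquad m_k=\sum_{n\in I_k}a_nw_n,$$

so that $\sum m_k^2<\infty$. By (16), the oscillation of $G_n$ over $n_k\le n\le n_{k+1}$ is at most $M_k/2+Km_k$. Thus

$$G_n\ge M_k/2-Km_k\qquad(n_k\le n\le n_{k+1}), \tag{19}$$

and so $G_n^2\ge M_k^2/8-Km_k^2$ on this range.

Now sum (18) over $I_k$, using $\sum_{I_k}a_nG_nw_n\le M_km_k$ and $\sum_{I_k}a_n^2w_n^2\le m_k^2$. After absorbing the product $M_km_k$, we find $\kappa>0$ such that

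$$F(z_{n_{k+1}})-F(z_{n_k})\le-\kappa M_k^2+Km_k^2. \tag{20}$$

Consequently $F(z_{n_k})$ has a limit in $[-\infty,\infty)$.

If the limit is finite, then $\sum M_k^2<\infty$. Hence $\nabla F(x_n)\to0$. By (16), $\max_{n\in I_k}\|x_n-z_{n_k}\|\to0$, so $F(x_n)$ has the same limit.

If the limit is $-\infty$, let $\epsilon_k=m_k+\max_{n\in I_k}\|h_n\|$, which tends to zero. By (18) and (A1),

$$F(x_n)\le F(z_{n_k})+K(M_k+1)\epsilon_k\qquad(n\in I_k).$$

Taking $n=n_k$ in (19) gives $M_k\le2M_{k-1}+Km_k$. With (20), this yields

$$F(x_n)\le F(z_{n_{k-1}})-\kappa M_{k-1}^2+KM_{k-1}\epsilon_k+o(1)\le F(z_{n_{k-1}})+o(1).$$

Therefore $F(x_n)\to-\infty$. ∎

The conditions also have a meaning when no objective is given. In finite dimensions, the KC condition makes the limit set of a bounded run chain recurrent [2]. For a Lipschitz vector field $f$, define the finer quantity

$$\mathcal A_f(p,p')=\inf\int_0^T\|\dot w(t)+f(w(t))\|^2\,dt,$$

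where the infimum is over $T\ge1$ and absolutely continuous paths from $p$ to $p'$. Up to a factor, this is the action of the Mañé Lagrangian of $-f$. The points with $\mathcal A_f(p,p)=0$ correspond to its Aubry set; see [4] for a comparison with chain recurrence.

**Theorem 2** *Suppose that $\{a_n\}$ satisfies (2) and $\mathcal E(\{a_n\})<\infty$, as is the case when $\sum a_n^3<\infty$. Let $\{e_n\}$ satisfy the KC condition. Then conditions 1–5 of Theorem 1 are equivalent to the following statement. For every $m\ge0$, every Lipschitz vector field $f$ on $\mathcal H\times\mathbb R^m$, and every bounded run of*

$$x_{n+1}=x_n-a_nf(x_n)+a_n(e_n,0),$$

*any two limit points $p,p'$ of the run satisfy $\mathcal A_f(p,p')=0$.*

*Proof:* Assume (3) with $g,h\in\mathcal W$. Let $z(t)$ be piecewise linear, with $z(t_n)=x_n-h_n$. On $(t_n,t_{n+1})$, the function $v=\dot z+f(z)$ equals $g_n+f(z(t))-f(x_n)$. Hence

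$$\|v(t)\|\le K(\|g_n\|+\|h_n\|+a_n),$$

and therefore $\sum_k\big(\int_k^{k+1}\|v\|\big)^2<\infty$.

As in Lemma 1, the function $\beta(t)=\int_0^te^{s-t}v(s)\,ds$ is square integrable and tends to zero. The path $w=z-\beta$ satisfies $w(t_n)-x_n\to0$, and

$$\dot w+f(w)=\beta+f(z-\beta)-f(z)$$

is square integrable.

Choose large $n<n'$ with $t_{n'}-t_n\ge2$, $x_n$ close to $p$, and $x_{n'}$ close to $p'$. Restrict $w$ to $[t_n,t_{n'}]$, and move its endpoints to $p$ and $p'$ by affine corrections on the first and last unit intervals. The action of the resulting path can be made arbitrarily small, so $\mathcal A_f(p,p')=0$.

Conversely, suppose that the conditions fail. The KC condition gives a decomposition (3) with $g_n\to0$ and $h_n\to0$, by the construction in Proposition 1. The proof of Proposition 2 then gives $u_n\to0$, and so $\mathcal E(u)=\infty$. By Proposition 5, the run (14) is bounded and has limit points $p,p'$ with $F^*(p')>F^*(p)$. Along any path $w$, (13) implies

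$$\frac d{dt}F^*(w)\le-(1-\eta)\|\nabla F^*(w)\|^2+\|\nabla F^*(w)\|\,\|\dot w+f^*(w)\|\le\frac{\|\dot w+f^*(w)\|^2}{4(1-\eta)}.$$

Thus $\mathcal A_{f^*}(p,p')>0$. ∎

**Remarks**

- Consider nondegenerate i.i.d. noise with mean zero and finite variance. If $\sum a_n^2<\infty$, Proposition 3 and Theorem 1 give one null set outside which all runs satisfying (A1–A2) settle. The objective and the directions may even be chosen with knowledge of the entire noise sequence. If $\sum a_n^2=\infty$, the fixed run (14) almost surely fails to settle, even for bounded noise.

- The sufficiency result extends to state-dependent noise. Suppose that $\{e_n\}$ is bounded and has a finite energy decomposition, and that $\mathcal E(\{a_n\})<\infty$. Replace $e_n$ in (1) by $B(x_n)e_n$, where $B$ is a bounded Lipschitz operator-valued map. With $\tilde h_n=B(x_n)h_n$,
$$a_nB(x_n)e_n=a_nB(x_n)g_n+\tilde h_{n+1}-\tilde h_n-\big(B(x_{n+1})-B(x_n)\big)h_{n+1}.$$
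The last term has norm at most $Ka_n(\|d_n\|+1)\|h_{n+1}\|$, and $\|h_{n+1}\|\le\|h_n\|+Ka_n$. After division by $a_n$, it splits into a vanishing relative error in $d_n$ and a sequence in $\mathcal W$. The proof of $(4\Rightarrow1)$ therefore applies, and every run satisfying (A1–A2) settles.

- Necessity is false if only $d_n=\nabla F(x_n)$ is allowed and $F$ is bounded below, so Proposition 5 cannot hold with $\eta=0$. Take $a_{2j-1}=a_{2j}=\alpha_j$ with $\sum\alpha_j^3<\infty$. Define the noise by (3) with $g=0$ and $h_{2j}=-h_{2j-1}=\epsilon_jb$, where $\epsilon_j=(1+t_{2j})^{-1/2}$. Then $\omega_k$ has order $k^{-1/2}$, so the conditions fail. Let $F_j(z)=\frac12[F(z+\epsilon_jb)+F(z-\epsilon_jb)]$, $z_n=x_n-h_n$, and $G_j=\|\nabla F_j(z_{2j-1})\|$. For large $j$, two exact gradient steps give
$$F_{j+1}(z_{2j+1})\le F_j(z_{2j-1})-\alpha_jG_j^2+K\alpha_j^3+L(\epsilon_j^2-\epsilon_{j+1}^2).$$
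So these values converge and $\sum\alpha_jG_j^2<\infty$. Since $|G_{j+1}-G_j|\le K\alpha_j(G_j+1)+L(\epsilon_j-\epsilon_{j+1})$, it follows that $G_j\to0$, and the run settles. By Theorem 1, an arbitrarily small relative error destroys this cancellation on the problem (14).

## 5 Conclusion

For problems with a uniformly attracting zero, a noise sequence is tolerated exactly when the linear response (5) tends to zero [16]. For the nonconvex class (A1–A2) in dimension at least two, we have shown that the response must in addition have finite energy, and that nothing more is needed. This requirement is the sample-path counterpart of the classical assumption $\sum a_n^2<\infty$, and a single coercive problem detects every violation of it.

Two questions remain open here. We have not characterized the larger class of noise sequences tolerated by exact gradient steps. We have also made no attempt to find the least number of additional coordinates for which Proposition 5 holds.
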